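# On the Overhead of Generalized Entropies in Sequential Bayes Decisions: a Two-Thirds Law for a Moderate Number of Classes

Claude

*Autonomous unpublished manuscript*

## Summary

A generalized entropy is often used in place of the Bayes error to decide which test to perform next. We ask which entropy does this best. There are $r$ classes, and the tests have unit cost, are conditionally independent given the class, and have arbitrary known noise. The *overhead* of an entropy is the factor by which it must increase the number of tests to come within $\delta$ of the error of the optimal adaptive strategy.

For $2\le r\le 1/\delta$ we construct an entropy with overhead $O(r^{1/3}\delta^{-2/3}\ln(1/\delta))$. For $\ln(1/\delta)\le r\le 1/\delta$ we prove that it is optimal among all continuous concave functions, up to a power of $\ln(1/\delta)$. For fixed $r$, the best exponent of $1/\delta$ lies between $2/3-1/(3r)$ and $2/3$.

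For $r\ge3$ and small $\delta$, every $f$-entropy, including the Shannon and quadratic entropies, has overhead at least of order $\delta^{-2}/\ln(1/\delta)$. For symmetric entropies of two classes, a large average inaccuracy forces a large overhead, and so does a very small one.

**Keywords:** generalized entropy, $f$-entropy, Bayes error, average inaccuracy, sequential test selection, myopic rule

## 1. Introduction

Let $X$ be a random class with values in $\{1,\dots,r\}$ and distribution $p$ in the simplex $\Delta_r$. We write $m(p)=\max_j p_j$, so that the Bayes error is $e(p)=1-m(p)$. A *test* is a finitely valued random variable $Y$ with known distributions $f_j(y)=P(Y=y\mid X=j)$.

A finite list of tests, conditionally independent given $X$, is available. Each can be observed once, and a repeatable test is listed several times. We denote by $e^*(B)$ the least probability of error of an adaptive strategy that observes at most $B$ tests.

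By an *entropy* we mean any continuous concave function $H$ on $\Delta_r$. The *gain* of a test at $p$ is $H(p)-\mathrm E H(p')$, where $p'$ is the posterior after the test. The *myopic rule* always observes an unused test with the largest gain at the current posterior. It breaks ties by the order of the list and stops if the list is exhausted.

Let $e_H(T)$ be the posterior Bayes error after $T$ steps of this rule. The *overhead* $K_H(\delta)$ is the least positive integer $K$ such that

$$e_H(KB)\le e^*(B)+\delta$$

for all priors, all lists and all $B\ge1$. It is infinite if no such $K$ exists.

Morales and Vajda [1] compared entropies by the average distance between the upper and lower bounds that they give for the Bayes error. Horáček [2] proved that, under a smooth approximation of this average inaccuracy, the quadratic entropy is the best of Zvárová's $f$-entropies [3]. Among all entropies, the winner of that comparison is trivially $e$ itself. Yet $e$ is a poor guide to choosing tests, since it ignores any test that cannot change the decision at once. The overhead makes the question of the best entropy meaningful without restricting the family.

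Myopic rules for general concave functions were studied by DeGroot [4] and Ben-Bassat [5]. Greedy selection has logarithmic guarantees for noiseless tests [6], and Golovin, Krause and Ray [7] gave early guarantees and counterexamples with noise. The later bounds of Chen et al. [8, 9] and of Gan, Jia and Li [10] are polylogarithmic in the accuracy. They contain a noise or separation parameter, however, and their benchmarks differ from ours. Kearns and Mansour [11] showed, under a weak learning assumption, that the choice of entropy changes the guarantees for growing decision trees.

We show that for $\ln(1/\delta)\le r\le1/\delta$ the least possible overhead is

$$r^{1/3}\delta^{-2/3}$$

up to logarithmic factors (Theorems 1 and 2). No assumption on the noise is needed. Theorems 3 and 4 relate the overhead to the $f$-entropies and, for two classes, to the average inaccuracy.

The exponent comes from a pair of tests. One brings a class almost level with the leading class with probability $u$. The other perturbs the same class by a relative amount $\sqrt u$. A smooth entropy gives each a gain of order $u$, and together they reduce the error by an amount of order $u^{3/2}$.

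Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. The barrier entropy

In Sections 2 and 3 we assume $2\le r\le1/\delta$. Put

$$A=4r^{1/3}\delta^{-2/3},\qquad h(q)=\big(q(1-q)\big)^{2/3}.$$

Then $A\ge4r$ and $r^2/A^3\le\delta/64$. For $t\ge m(p)$ let

$$\Phi(p,t)=\sum_j t\,h(p_j/t)=t^{-1/3}\sum_j\big(p_j(t-p_j)\big)^{2/3}.$$

We define the *barrier entropy* by

$$H_*(p)=\max_{t\ge m(p)}\Big[1-t+\frac{\Phi(p,t)}{A}\Big].$$

Optimization over an auxiliary level $t$ is a familiar device from convex analysis, compare [12]. The function $\Phi$ is jointly concave, so $H_*$ is concave. It is also symmetric.

Since $\sum_jp_j^{2/3}\le r^{1/3}$ and $t\ge1/r$, we have for $\sigma\ge0$

$$\Phi(p,t)\le(rt)^{1/3},\qquad \Phi(p,t+\sigma)-\Phi(p,t)\le(r\sigma)^{2/3}.\tag{1}$$

As a function of $t$, $\Phi$ is strictly concave, with infinite slope at $m(p)$. Hence there is a unique maximizer $t=t(p)$, and it exceeds $m(p)$. Comparison with the value at $m(p)$ gives $A(t-m)\le(r(t-m))^{2/3}$. Therefore

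$$0<t-m(p)\le\frac{\delta}{64},\qquad 0\le H_*(p)-e(p)\le\tfrac14\,t^{1/3}\delta^{2/3}.\tag{2}$$

The maximum can thus be taken over $0\le t-m(p)\le1$, so $H_*$ is continuous. By (2), the conditional barrier entropy determines the posterior Bayes error to within $\delta^{2/3}$.

We shall use the even convex functions $\rho_b(x)=x^2/(b+|x|)$, $b>0$. For $\lambda>0$ and $0<\eta\le b$ they satisfy

$$\rho_{\lambda b}(\lambda x)=\lambda\rho_b(x),\qquad \rho_b(x)\le\min\{|x|,x^2/b\}\le2\rho_b(x),\qquad \rho_b\le\rho_\eta\le\frac b\eta\rho_b .$$

Convexity and $\rho_b(2x)\le4\rho_b(x)$ give $\rho_b(x+y)\le2\rho_b(x)+2\rho_b(y)$. Jensen's inequality then yields

$$\mathrm E\rho_b(\xi-\mathrm E\xi)\le4\,\mathrm E\rho_b(\xi).\tag{3}$$

For a given $p$ we omit the classes with $p_j=0$ and write

$$t=t(p),\qquad q_j=p_j/t,\qquad b_j=1-q_j,\qquad w_j=q_jb_j.$$

**Lemma 1** *Let a test have $H_*$-gain $G\le1/A$ at $p$. There is a distribution $Q$ on its outcomes, dominating all $f_j$, such that the ratios $\ell_j=f_j/Q$ satisfy*

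$$p_j\ell_j\le t+3G+\frac\delta{64},\qquad \sum_jp_jw_j^{-1/3}\,\mathrm E_Q\rho_{b_j}(\ell_j-1)\le400AG.$$

**Proof.** Let $P$ be the marginal distribution of the outcome and $p'$ the posterior. Put $t'=t(p')$, $q_j'=p'_j/t'$ and

$$z=\frac{\mathrm Et'}{t},\qquad Q(y)=\frac{P(y)\,t'(y)}{zt}.$$

Then $\ell_j=zq'_j/q_j$, and so $p_j\ell_j\le zt$.

Let $\sigma=(z-1)t$. If $\sigma>0$, then Jensen's inequality, (1) and the arithmetic-geometric mean inequality give

$$AG\ge A\sigma+\Phi(p,t)-\Phi(p,t+\sigma)\ge A\sigma-(r\sigma)^{2/3}\ge\frac{A\sigma}3-\frac{r^2}{3A^2}.$$

In all cases $\sigma\le3G+r^2/A^3$, which proves the first assertion. Since $G\le 1/A$ and $A\ge4r$, we also get $\sigma\le1/r\le t$, that is, $z\le2$.

Next let $D(q',q)=h(q)+h'(q)(q'-q)-h(q')$. The level $t$ satisfies the stationarity condition $\sum_j[h(q_j)-q_jh'(q_j)]=A$. Consequently

$$t'\sum_jD(q_j',q_j)=A\big(1-H_*(p')\big)+\sum_jp'_jh'(q_j).$$

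The right side vanishes at $p'=p$, and $\mathrm Ep'=p$. Hence

$$AG=\sum_j\mathrm E\big[t'D(q'_j,q_j)\big].\tag{4}$$

Differentiation gives $-h''(v)\ge\frac29(v(1-v))^{-4/3}$. Put $w=q(1-q)$ and $d=|q'-q|$. In the integral form of the remainder $D$, keep only the points $v$ within $\min\{d/2,w\}$ of $q$. There $v(1-v)\le2w$, so

$$D(q',q)\ge\frac d2\,\min\Big\{\frac d2,w\Big\}\,\frac29(2w)^{-4/3}\ge\frac{w^{-1/3}}{50}\rho_w(q'-q).$$

Finally, by $z\le2$ and (3),

$$\mathrm E\big[t'\rho_{w_j}(q'_j-q_j)\big]=p_j\mathrm E_Q\rho_{zb_j}(\ell_j-z)\ge\frac{p_j}8\,\mathrm E_Q\rho_{b_j}(\ell_j-1).$$

Inserting the last two estimates into (4) proves the second assertion. ∎

## 3. The overhead of the barrier entropy

The next lemma concerns a product of likelihood ratios and a level that no single factor can exceed. This restriction gains a square-root factor.

**Lemma 2** *Let $0<b\le1$ and $\kappa\ge1+b$. Let $\ell_1,\dots,\ell_B$ be adapted to a filtration $(\mathcal F_n)$, with $0\le\ell_n\le\kappa$ and $\mathrm E[\ell_n\mid\mathcal F_{n-1}]=1$. Put*

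$$L_n=\prod_{i\le n}\ell_i,\qquad v_n=\mathrm E[\rho_b(\ell_n-1)\mid\mathcal F_{n-1}],\qquad V=\sum_{n\le B}v_n.$$

*If $V\le v$ almost surely for a constant $v$, then*

$$\mathrm E(L_B-\kappa)_+\le C\min\{1,\sqrt{v/b}\}\,\mathrm EV.$$

**Proof.** For $k\ge1$ and $0<\eta\le1$ define the one-sided Huber function $\varphi_{k,\eta}$ as follows. It equals $0$ on $[0,k]$, equals $(L-k)^2/(2\eta k)$ on $[k,k+\eta k]$, and equals $L-k-\eta k/2$ afterwards. For $\varphi=\varphi_{k,\eta}$, the remainder

$$R(L,\ell)=\varphi(L\ell)-\varphi(L)-\varphi'(L)L(\ell-1)$$

is the integral of $|L\ell-x|\varphi''(x)$ over $x$ between $L$ and $L\ell$.

For such $x$ in the support of $\varphi''$, we have $|L\ell-x|\le d:=\min\{L,2k\}|\ell-1|$. Since $\varphi''\le1/(\eta k)$ and $\varphi''$ has total mass one,

$$R(L,\ell)\le\min\Big\{d,\frac{d^2}{2\eta k}\Big\}\le2\min\{L,2k\}\,\rho_\eta(\ell-1).\tag{5}$$

Apply (5) to $\psi=\varphi_{1,b}$ and sum over the steps. The linear terms have mean zero, so

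$$\mathrm E\psi(L_B)\le4\,\mathrm EV.\tag{6}$$

As $(L-\kappa)_+\le\psi(L)$, this settles the cases $v\ge b$ and $v=0$.

Otherwise let $\eta=\sqrt{vb}<b$ and $\varphi=\varphi_{\kappa,\eta}$. We claim that its remainder satisfies

$$R(L,\ell)\le C\rho_b(\ell-1)\Big(\frac\eta b+\frac{\psi(L)}\eta\Big)\qquad(L\ge0,\ 0\le\ell\le\kappa).\tag{7}$$

If $L\ge1+b/4$, the formula for $\psi$ gives $bL\le64\psi(L)$. Then (7) follows from (5) and $\rho_\eta\le(b/\eta)\rho_b$.

If $L<1+b/4$, then $\ell\le\kappa$ gives

$$R(L,\ell)=\varphi(L\ell)\le(L\ell-\kappa)_+\le(L-1)_+\,\ell.$$

The remainder vanishes unless $\ell>\kappa/L\ge1+b/2$, and in that case $\ell\le9\rho_b(\ell-1)/b$. Moreover,

$$(L-1)_+\le\frac\eta2+\frac{(L-1)_+^2}{2\eta}=\frac\eta2+\frac{b\psi(L)}\eta.$$

This proves (7).

The process $\psi(L_n)$ is a submartingale and $v_n$ is predictable. Hence, by (6),

$$\mathrm E\sum_n\psi(L_{n-1})v_n\le\mathrm E[\psi(L_B)V]\le4v\,\mathrm EV.$$

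Summing (7) now gives $\mathrm E\varphi(L_B)\le C(\eta/b+v/\eta)\,\mathrm EV$. Finally,

$$(L-\kappa)_+\le\varphi(L)+\frac{\eta L}2\mathbf 1_{\{L>\kappa\}}\le\varphi(L)+\frac{32\eta}b\psi(L).$$

The lemma follows from (6) and $\eta/b=v/\eta=\sqrt{v/b}$. ∎

We now compare a whole strategy with a single step. We evaluate the strategy under a reference law, as is customary in lower bounds for interactive decision making (see e.g. [13]). Here the reference law comes from Lemma 1.

**Lemma 3** *Suppose that under the prior $p$ some strategy with at most $B$ tests has error $e(p)-a$, where $a>\delta/2$. Then the largest $H_*$-gain $G$ of a test in the list satisfies*

$$G\ge\frac c{AB}\big(a+H_*(p)-e(p)\big).$$

**Proof.** Put $g=ABG$. If $g>1$, the assertion follows from (2), so let $g\le1$.

Run the strategy with the outcome of each selected test drawn from its distribution $Q$ of Lemma 1. Let $L_j$ be the product of the ratios $\ell_j$ along the run, padded with ones to $B$ factors. With $\bar t=t+3G+\delta/64$, the true probability of a correct decision satisfies

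$$m(p)+a\le\mathrm E_Q\max_jp_jL_j\le\bar t+\sum_jp_j\,\mathrm E_Q(L_j-\bar t/p_j)_+ .$$

Lemma 2 applies to class $j$ with $b=b_j$ and $\kappa=\bar t/p_j\ge1/q_j\ge1+b_j$. Let $V_j$ be the corresponding variable $V$. By Lemma 1, on every run

$$\sum_jp_jw_j^{-1/3}V_j\le400g.$$

We may therefore take $v=400gw_j^{1/3}/p_j$. Since $p_jb_j=tw_j$ and $w_j\le1$,

$$\min\{1,\sqrt{v/b_j}\}\le20\,w_j^{-1/3}\min\{1,\sqrt{g/t}\}.$$

Summing over $j$ and using (2), we obtain

$$a\le\frac\delta{32}+\frac{3g}A+Cg\min\{1,\sqrt{g/t}\}.\tag{8}$$

Because $a>\delta/2$, inequality (8) gives $g\ge ca$. It also shows that either $g\ge cA\delta\ge c\delta^{1/3}$ or $g^{3/2}\ge c\delta\sqrt t$. As $t\le2$, in both cases

$$g\ge ct^{1/3}\delta^{2/3}\ge c\big(H_*(p)-e(p)\big).$$

Adding the two lower bounds for $g$ completes the proof. ∎

**Theorem 1** *For $2\le r\le1/\delta$, the barrier entropy satisfies*

$$K_{H_*}(\delta)\le C\,r^{1/3}\delta^{-2/3}\ln(1/\delta).$$

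**Proof.** Run the myopic rule and an optimal $B$-test strategy on the same class and the same test outcomes. Let $\hat X$ be the decision of the optimal strategy. Let $\mathcal F_n$ and $p^{(n)}$ be the history and the posterior of the myopic rule after $n$ steps. Put

$$\varepsilon_n=P(\hat X\ne X\mid\mathcal F_n),\qquad d_n=e(p^{(n)})-\varepsilon_n .$$

Then $\varepsilon_n$ is a martingale, $d_n$ is a supermartingale, and $\mathrm Ed_T=e_{H_*}(T)-e^*(B)$.

Let $\tau$ be the first $n$ with $d_n\le\delta/2$, and define

$$Z_n=\begin{cases}H_*(p^{(n)})-\varepsilon_n,&n<\tau,\\ d_\tau-\delta/2,&n\ge\tau.\end{cases}$$

Given $\mathcal F_n$, the unused tests remain conditionally independent given $X$, with their original distributions. The optimal strategy then needs at most $B$ unused tests and has error $\varepsilon_n$. On $\{n<\tau\}$, Lemma 3 with $a=d_n$ shows that the next gain is at least $\theta Z_n$, where $\theta=c/(AB)<1$.

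On this event we also have $Z_{n+1}\le H_*(p^{(n+1)})-\varepsilon_{n+1}$, because $e\le H_*$. On the complementary event, $Z_{n+1}=Z_n\le0$. In both cases

$$\mathrm E[Z_{n+1}\mid\mathcal F_n]\le(1-\theta)Z_n.$$

Since $Z_0\le2$, optional stopping gives

$$\mathrm Ed_T\le\mathrm Ed_{\min\{\tau,T\}}\le\mathrm EZ_T+\frac\delta2\le2\exp(-\theta T)+\frac\delta2 .$$

The right side is at most $\delta$ as soon as $T\ge\theta^{-1}\ln(4/\delta)$. ∎

## 4. The lower bound for all entropies

We now let $H$ be an arbitrary entropy with $K=K_H(\delta)<\infty$. It may depend on $r$ and $\delta$, and it need not be symmetric or smooth. Like the counterexamples in [7], our lists contain tests that divert the myopic rule from the useful ones. The difficulty is to find such a list for an unknown function $H$.

Until the proof of Theorem 2 we assume $r\delta\le1/15000$. Put

$$\Lambda=\ln(1/\delta),\qquad k=\lceil\log_2(1/\delta)\rceil,\qquad\gamma=\frac1{16k},\qquad s=(28r\delta)^{1/3}\le\frac18 .$$

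Subtracting a linear function changes no gain, so we assume that $H$ vanishes at the vertices. Then $H\ge0$. A vector $y\in[0,\infty)^{r-1}$ represents the prior $p=(y,1)/(1+\sum_iy_i)$. We put

$$\Psi(y)=\Big(1+\sum_iy_i\Big)H(p),\qquad U=\Psi(1,\dots,1).$$

The function $\Psi$ is concave and nonnegative on the orthant, hence nondecreasing in each coordinate. On the box $\Omega=[1/16,1]^{r-1}$ we therefore have $U/16\le\Psi\le U$, and class $r$ is a Bayes decision there. Also $U>0$, since otherwise $H\equiv0$ and $K=\infty$.

By the *gap* of a test at $y$ we mean its gain multiplied by $1+\sum_iy_i$. We use three constructions.

* A *move* is a finitely valued random vector $\xi$ with $\mathrm E\xi=0$ and $y+\xi\ge0$. It defines a test whose outcome is distributed as $\xi$ under class $r$ and has relative density $1+\xi_i/y_i$ under class $i$. Its gap is $\Psi(y)-\mathrm E\Psi(y+\xi)$.
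* The *revealing test* outputs $X$. Its gap is $\Psi(y)$.
* A test *diluted by* $\lambda$ is active with probability $\lambda$, independently of everything else, and otherwise outputs a blank. Dilution multiplies the gap by $\lambda$, and a blank leaves the posterior unchanged.

Let $\beta_j(y)$ be the gap of the move that adds $\pm\gamma(1-y_i)$ to each coordinate $i\le j$, with independent fair signs. Thus $\beta_0=0$.

**Lemma 4** *Let $y\in\Omega$ and $0\le j\le r-1$.*

*(a) Suppose that two possibly diluted moves of a single coordinate $i>j$ together reduce the Bayes error by $a\ge4\delta$. Then one of them has gap at least $\beta_j(y)/(4K)$.*

*(b) $\beta_j(y)\le272K\delta U$.*

*(c) If $y_i=1/2$, the move $\pm1/4$ of coordinate $i$ has gap at least $U/(2048rK)$.*

**Proof.** (a) Suppose not. List $2K$ copies of the move defining $\beta_j(y)$, each diluted by $1/(4K)$, followed by the two given tests. Let $N$ be the number of active copies. Then

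$$P(N\ge1)\le\tfrac12,\qquad P(N>k)\le2^{-k-1}\le\tfrac\delta2.$$

If $N=0$, the myopic rule sees only blanks for $2K$ steps. It therefore does no better than an observer who is told which copies are active and, when $N\ge1$, is shown all the outcomes.

If $N\le k$, each coordinate $l\le j$ ends at a value at most

$$y_l\big(1+16\gamma(1-y_l)\big)^k\le y_l\exp(1-y_l)\le1.$$

So only class $i$ can overtake class $r$, and the copies do not affect the likelihood ratio of these two classes. Given $1\le N\le k$, the observer thus reduces the error by exactly $a$. It follows that

$$e_H(2K)\ge e(p)-\frac a2-\frac\delta2>e(p)-a+\delta\ge e^*(2)+\delta,$$

contrary to the definition of $K$.

(b) Replace the two tests in (a) by the revealing test diluted by $68\delta$. It reduces the error by $a=68\delta\,e(p)\ge4\delta$, and its gap is at most $68\delta U$. Given $1\le N\le k$, the observer decides for class $r$ unless $X$ is revealed, and so again reduces the error by exactly $a$. The same argument gives $68\delta U\ge\beta_j(y)/(4K)$.

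(c) Two copies of the move take $y_i$ to $9/8$ with probability $1/4$ under class $r$. They reduce the error by at least $1/(32r)$.

Place before them $2K$ revealing tests diluted by $1/(128rK)$. Each of these has gap at least $U/(2048rK)$. If (c) failed, the myopic rule would see only blanks for $2K$ steps, except with probability at most $1/(64r)$. Its excess error would be at least $1/(64r)>\delta$. ∎

The next lemma turns the sensitivity required by Lemma 4 into a large gap for a small move. Let $\nu$ be the probability distribution on $[1/8,1-s]$ with density proportional to $1/(1-v)$.

**Lemma 5** *Let $i>j$, and fix all coordinates other than $y_i$ in $[1/16,1]$. Let $d(v)$ be the gap of the move $\pm\gamma(1-v)$ of coordinate $i$ at $y_i=v$. Let $\bar\beta_j$ be the uniform average of $\beta_j(y)$ over $y_i\in[1/4,1/2]$. Then*

$$\int d(v)\,\nu(\mathrm dv)\ge\frac c{K\Lambda^3}\max\Big\{\frac{\bar\beta_j}{s^2},\ \frac Ur\Big\}.$$

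**Proof.** Let the nonnegative measure $\mu$ be minus the second derivative of $\Psi$ in coordinate $i$, and put

$$I=\int_{[1/8,\,1-s]}(1-x)\,\mu(\mathrm dx).$$

The gap of a move to two points $x_1<x_2$ is the $\mu$-integral of a tent function supported on $[x_1,x_2]$ and bounded by $x_2-x$. Such a gap is at most $I$ when both points lie in $[1/8,1-s]$. In particular, Lemma 4(c) gives

$$I\ge\frac{cU}{rK}.\tag{9}$$

For a move from $v$ to $v\pm u$, the tent function is $\frac12(u-|x-v|)_+$.

At $y_i=v\in[1/4,1/2]$ consider two tests. The first moves $v$ to $1-s$ or to $1/8$ and is diluted by $s^2$. The second moves $v$ to $v(1\pm4s)$. Under class $r$, both go up with probability at least $s^2/14$, and the coordinate then equals $(1-s)(1+4s)\ge1+2s$. Together they reduce the error by at least $s^3/(7r)=4\delta$.

The first test has gap at most $s^2I$. The gap of the second, averaged over $v\in[1/4,1/2]$, is at most $8s^2\mu([1/8,3/4])\le32s^2I$. Lemma 4(a) therefore gives

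$$33s^2I\ge\frac{\bar\beta_j}{4K}.\tag{10}$$

Finally fix $x\in[1/8,1-s]$. The points $v$ of this interval within $\gamma(1-x)/4$ of $x$ form a set of length at least $\gamma(1-x)/4$. On that set the tent function of $d(v)$, evaluated at $x$, is at least $\gamma(1-x)/4$. The density of $\nu$ there is at least $1/(2(1-x)\Lambda)$. By Fubini's theorem,

$$\int d(v)\,\nu(\mathrm dv)\ge\frac{\gamma^2I}{32\Lambda}\ge\frac{cI}{\Lambda^3}.$$

Together with (9) and (10), this proves the lemma. ∎

**Theorem 2** *For $2\le r\le1/\delta$, every entropy $H$ on $\Delta_r$ satisfies*

$$K_H(\delta)\ge\frac{c\,r^{1/3}\,\delta^{-2/3+1/(3r)}}{\ln^4(1/\delta)}.$$

*If also $r\ge\ln(1/\delta)$, the term $1/(3r)$ can be omitted.*

**Proof.** We may assume that $\delta$ is below an absolute constant, since $K\ge1$ covers the other values. First let $r\delta\le1/15000$.

Let $S_j$ be the infimum, over $y_{j+1},\dots,y_{r-1}\in[1/16,1]$, of $\mathrm E\beta_j(y)$ when $y_1,\dots,y_j$ are independent with distribution $\nu$. We claim that for $n\ge1$ and $j+n\le r-1$,

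$$S_{j+n}\ge\frac{cn}{K\Lambda^3}\max\Big\{\frac{S_j}{s^2},\ \frac Ur\Big\}.\tag{11}$$

To see this, carry out the move defining $\beta_{j+n}$ one coordinate at a time. Move the coordinates $j+1,\dots,j+n$ first and $1,\dots,j$ last. The gap telescopes into nonnegative expected gaps of single coordinates. All intermediate points lie in $\Omega$, because $\gamma\le1/16$.

When coordinate $i\in\{j+1,\dots,j+n\}$ is about to move, the coordinates $1,\dots,j$ and $i$ still have distribution $\nu$. They are independent of each other and of the remaining coordinates. Apply Lemma 5 to coordinate $i$, and then average over the other coordinates. The mean of $\bar\beta_j$ is at least $S_j$. Adding these $n$ contributions proves (11).

Now let $1\le n\le r-1$ and $q=\lfloor(r-1)/n\rfloor$. Use the second alternative in (11) once and the first alternative $q-1$ times. With Lemma 4(b) we get

$$272K\delta U\ge S_{qn}\ge\Big(\frac{cn}{K\Lambda^3}\Big)^qs^{-2(q-1)}\,\frac Ur .$$

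Since $s^3=28r\delta$, this means that $K^{q+1}\ge(cn/\Lambda^3)^q(r\delta)^{-(2q+1)/3}$. Taking the root,

$$K\ge\frac{cn}{\Lambda^3}\,(r\delta)^{-2/3}\Big(\frac{r\delta}{n^3}\Big)^{1/(3q+3)}.\tag{12}$$

If $r-1\le\Lambda$, choose $n=1$. Then $q+1=r$ and $n\ge r/(2\Lambda)$, so (12) gives the theorem.

If $r-1>\Lambda$, choose $n=\lceil(r-1)/\Lambda\rceil$. Then $q+1\ge\Lambda/2$ and $r\delta/n^3\ge\delta^3$, so the last factor in (12) is at least $\exp(-2)$. Hence

$$K\ge c\,r^{1/3}\delta^{-2/3}\Lambda^{-4}.$$

If $1/15000<r\delta\le1$, apply this last bound to the restriction of $H$ to $\lfloor1/(15000\delta)\rfloor$ classes.

The final assertion holds because $\delta^{1/(3r)}\ge\exp(-1/3)$ when $r\ge\Lambda$. ∎

## 5. The $f$-entropies and the average inaccuracy

An $f$-entropy has the form $f(0)+\sum_jp_j^2[f(1/p_j)-f(0)]$, with concave summands [2, 3]. For three or more classes, no sum of concave summands comes close to the bound of Theorem 1.

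**Theorem 3** *Let $r\ge3$ and $\delta\le1/400$. If $H(p)=\sum_j\phi_j(p_j)$ with continuous concave $\phi_j$, then*

$$K_H(\delta)\ge\frac c{\delta^2\ln(1/\delta)}.$$

**Proof.** Take the prior $(0.4,0.4,0.2,0,\dots,0)$ and put $\alpha=10\delta$, $\beta=200\delta$. We use two tests with outcomes $\pm1$. Under classes $1,2,3$, the test $Y$ has means $\alpha,-\alpha,0$ and the test $Y'$ has means $\beta,\beta,0$. List

$$T=\big\lfloor1/(50\beta^2\ln(2/\delta))\big\rfloor$$

copies of $Y'$, followed by $Y$. Observing $Y$ alone gives the error $0.6-4\delta$.

Suppose that the current posterior has $p_1=p_2=x/2$ with $0.7\le x\le0.9$. The test $Y$ changes $p_1$ and $p_2$ by the relative amounts $\pm\alpha$ and leaves $p_3$ fixed. The outcome $y$ of $Y'$ changes both by the relative amount $\beta(1-x)y/(1+\beta xy)$, whose modulus is at least $\alpha$. By concavity of each $\phi_j$, the gain of $Y'$ is at least that of $Y$. The rule therefore chooses $Y'$, which preserves $p_1=p_2$.

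Until it leaves $[0.7,0.9]$, the martingale $x$ has increments at most $\beta/2$. By the maximal form of Azuma's inequality, it leaves within $T$ steps with probability at most $\delta$. If it does not leave, class 1 remains a Bayes decision. Hence

$$e_H(T)\ge0.6-\delta>e^*(1)+\delta,$$

and $K_H(\delta)>T$. ∎

For two classes, write $H$ as a function of $p=P(X=1)$. Let it be symmetric and normalized by $H(0)=0$ and $H(1/2)=1$. At a given posterior Bayes error $x$, the attainable bounds for the conditional entropy are $2x$ and $H(x)$. The average inaccuracy of [1] is therefore

$$AI=\int_0^{1/2}\big(H(x)-2x\big)\,\mathrm dx.$$

**Theorem 4** *For such an entropy of two classes and $\delta\le1/10$,*

$$K_H(\delta)\ge\max\Big\{\frac{AI}{12\,\delta},\ \frac1{64\,AI}\Big\}\ge\frac1{28\sqrt\delta}.$$

**Proof.** Assume that $K=K_H(\delta)$ is finite, and put $\Gamma=H(1/4)-1/2$. Concavity gives $2AI\le\Gamma\le4AI$. We use the prior $p=1/4$.

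Let $Y_\theta$ be a test that is positive with probability $1$ under class 1 and with probability $\theta$ under class 2. A positive outcome multiplies the odds $o=(1-p)/p$ by $\theta$, and a negative outcome gives $p=0$. The function $\chi(o)=H(p)/p$ is concave and nondecreasing, and $\chi(3)-\chi(1)=4\Gamma$. The gain of $Y_\theta$ equals $p[\chi(o)-\chi(\theta o)]$.

Two copies of $Y_{1/3}$ achieve the error $1/12$, and each has gain $\Gamma$ at the prior. Place before them $2K$ revealing tests diluted by $1/(8K)$, each with gain at least $1/(16K)$. If $\Gamma\le1/(16K)$, the myopic rule sees only blanks for $2K$ steps with probability at least $3/4$. Its error is then at least $3/16>1/12+\delta$. Hence $\Gamma>1/(16K)$, and $K\ge1/(64AI)$.

For the other bound, choose $3=o_0>o_1>\dots>o_K=1$ so that the $K$ integrals

$$\int_{o_i}^{o_{i-1}}\chi'(o)\,\frac{\mathrm do}o$$

are equal. Each is at least $4\Gamma/(3K)$. Since $\chi'$ is nonincreasing, the ratios $\theta_i=o_i/o_{i-1}$ are nondecreasing.

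List $Y_{\theta_1},\dots,Y_{\theta_K}$, followed by the revealing test diluted by $8\delta$. The last test has gain at most $8\delta$ and reduces the error by $2\delta$. At the odds $o_{i-1}$, the gain of $Y_{\theta_i}$ is at least $\Gamma/(3K)$, and no later $Y_{\theta_l}$ has a larger gain.

Suppose that $\Gamma/(3K)\ge8\delta$. Then the myopic rule follows the list as long as $p>0$. Class 2 remains a Bayes decision for $K$ steps, so $e_H(K)=1/4>e^*(1)+\delta$. This contradiction shows that $K\ge\Gamma/(24\delta)\ge AI/(12\delta)$.

The geometric mean of the two bounds is $1/\sqrt{768\,\delta}$, which gives the last inequality. ∎

## 6. Conclusions

For conditionally independent tests of unit cost and $\max\{2,\ln(1/\delta)\}\le r\le1/\delta$, Theorems 1 and 2 give

$$\frac{c\,r^{1/3}\delta^{-2/3}}{\ln^4(1/\delta)}\le\inf_HK_H(\delta)\le C\,r^{1/3}\delta^{-2/3}\ln(1/\delta).$$

The upper bound is attained by the barrier entropy. It depends only on $r$ and $\delta$, and it is evaluated by one concave maximization in a single variable. It lies within $\delta^{2/3}$ of the Bayes error. Theorem 4 shows for two classes that some such tightness is necessary for an overhead of smaller order than $1/\delta$, and that excessive tightness is harmful.

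Theorem 3 covers, for $r\ge3$, the Shannon entropy, all power entropies, and the indices of Emlen, Good and Ferreri in the parameter ranges where they are $f$-entropies.

We have not determined the exact exponent for a fixed $r$, which lies between $2/3-1/(3r)$ and $2/3$, nor the exact logarithmic factors. The lower bounds concern the myopic rule of one fixed entropy. They do not apply to rules that look ahead or change their criterion over time.
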